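\documentclass[preprint]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}

\newcommand{\R}{{\mathbb R}}
\newcommand{\cald}{{\mathcal D}}
\newcommand{\call}{{\mathcal L}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\fix}{\operatorname{fix}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}

\newtheorem{Theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Remark}{Remark}[section]

\begin{document}

\begin{frontmatter}

\title{An explicit upper semicontinuous base for the adjusted normal cone operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Castellani and Giuli proved that the adjusted normal cone operator of a lower semicontinuous quasiconvex function on a Banach space has, under an interiority condition, a norm-to-weak$^*$ upper semicontinuous compact base defined on the whole complement of the set of minimizers.
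Their proof takes local bases, whose continuity is a result of Aussel and Hadjisavvas, and glues them with a partition of unity.
We show that both stages can be dispensed with.
A global base is given by a single system of linear inequalities, and its graph is an intersection of closed sets.
The proof relies only on the separation theorem and on the weak$^*$ compactness of the dual ball.
The same formula shortens the application to quasioptimization problems.
\end{abstract}

\begin{keyword}
Adjusted sublevel set \sep Normal operator \sep Upper semicontinuous base \sep Quasioptimization
\end{keyword}

\end{frontmatter}

\section{Introduction}

Existence theorems for variational inequalities usually ask for an upper semicontinuous operator with compact convex values.
To use them in quasiconvex minimization, one replaces the normal cones to the sublevel sets by bases of these cones.
The continuity of such cones has been investigated in \cite{BoCr90,AuHa05,AlHaSh18,BiHaPi22}.
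Aussel and Hadjisavvas \cite{AuHa05} defined the adjusted normal cone operator and found upper semicontinuous bases for it near each point.
In $\R^n$, Aussel and Cotrina \cite{AuCo13} obtained a global base from the convex hull of the unit normals.
Castellani and Giuli \cite{CaGi24} obtained one in every Banach space, by combining the local bases of \cite{AuHa05} through a partition of unity.
Sultana and Valecha \cite{SuVa24} later adapted this construction to preference maps.

The purpose of this note is to give a direct proof of the theorem of Castellani and Giuli (Theorem \ref{th:main} below), with the same assumptions and the same conclusion.
The idea is the following.
If a ball with centre $y$ and radius $r$ lies in a closed sublevel set which does not contain $x$, then every unit normal $x^*$ at $x$ satisfies $\langle x^*,x-y\rangle\ge r$.
We take these inequalities as the \emph{definition} of the base.
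Those with $r=0$ force $x^*$ to be normal, and any one with $r>0$ excludes the origin.
Each of them is a closed condition imposed on an open set of points $x$, so the graph is closed.
To handle the adjusted sublevel sets, it is enough to insert intermediate sets in the chain of the sublevel sets.

Two of the ingredients are known.
The estimate given by an inscribed ball underlies the local bases of \cite[Lemma 3.6]{AuHa05} and \cite{CaGi24}, and it is a standard tool for quasiconvex subgradient methods \cite{Ki01}.
The nested structure of the adjusted sublevel sets was studied in \cite{AlHaSh18}.
Normal operators of general chains of sets appear in \cite{DePe26}, where they are defined through the members containing the point.
What we have not found in the literature is the use of the ball inequalities, over the members omitting the point, to define the base.

We close the introduction with the notation and the textbook facts that are needed.
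Throughout, $X$ is a real Banach space with its norm topology, and its dual $X^*$ carries the weak$^*$ topology.
We write $B$ and $B^*$ for their closed unit balls, $\|\cdot\|_*$ for the dual norm and $\langle\cdot,\cdot\rangle$ for the pairing.
For $E\subseteq X$ we put $\dist(y,E)=\inf_{z\in E}\|y-z\|$, so that $\dist(y,\emptyset)=+\infty$.
A \emph{chain} is a family of sets totally ordered by inclusion.

As in \cite{CaGi24}, a \emph{base} of a cone $K\subseteq X^*$ is a convex set $E$ such that $K=\{tx^*:t\ge0,\ x^*\in E\}$ and the weak$^*$ closure of $E$ does not contain $0$.
A map $\Phi:D\rightrightarrows X^*$, with $D\subseteq X$, is \emph{norm-to-weak$^*$ upper semicontinuous} if $\{x\in D:\Phi(x)\subseteq\Omega\}$ is open in $D$ for every weak$^*$ open set $\Omega$.
The following facts can be found in \cite{AlBo06}.
\begin{itemize}
\item[(F1)] The ball $B^*$ is weak$^*$ compact. Consequently, a map $\Phi:X\rightrightarrows B^*$ whose graph is closed in $X\times B^*$ has compact values and is norm-to-weak$^*$ upper semicontinuous.
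\item[(F2)] The pairing is jointly continuous on $B^*\times X$. Indeed, for $u^*\in B^*$,
$$|\langle u^*,u\rangle-\langle x^*,x\rangle|\le\|u-x\|+|\langle u^*-x^*,x\rangle|.$$
\item[(F3)] If $P\subseteq X$ is convex, $\inte P\ne\emptyset$ and $x\notin P$, then some $x^*$ with $\|x^*\|_*=1$ satisfies $\langle x^*,y-x\rangle\le0$ for all $y\in P$.
\end{itemize}

\section{The result}

Given $f:X\to\R\cup\{+\infty\}$ and $\lambda\in\R\cup\{+\infty\}$, put
$$
S_\lambda=\{y\in X:f(y)\le\lambda\},\qquad S^<_\lambda=\{y\in X:f(y)<\lambda\}.
$$
All these sets are convex when $f$ is quasiconvex, and the sets $S_\lambda$ are closed when $f$ is lower semicontinuous.

\begin{Definition}[\cite{AuHa05}]
Let $x\in X$ and $\rho_x=\dist(x,S^<_{f(x)})$.
The adjusted sublevel set and the adjusted normal cone of $f$ at $x$ are
\begin{align*}
S^a_f(x)&=\{y\in S_{f(x)}:\dist(y,S^<_{f(x)})\le\rho_x\},\\
N^a(x)&=\{x^*\in X^*:\langle x^*,y-x\rangle\le0\ \text{ for all }y\in S^a_f(x)\}.
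\end{align*}
\end{Definition}

Note that $\rho_x=+\infty$ exactly when $x\in\argmin f$, and then $S^a_f(x)=S_{f(x)}$.
The next statement is \cite[Theorem 3]{CaGi24}.

\begin{Theorem}\label{th:main}
Let $f:X\to\R\cup\{+\infty\}$ be a proper, lower semicontinuous, quasiconvex function.
Suppose that every $x\in X\setminus\argmin f$ admits a level $\lambda<f(x)$ with $\inte S_\lambda\ne\emptyset$.
Then there is a norm-to-weak$^*$ upper semicontinuous map $A:X\setminus\argmin f\rightrightarrows B^*$ whose value at each $x$ is a weak$^*$ compact base of $N^a(x)$.
\end{Theorem}

\noindent{\bf Proof.}
Let $\call$ be the family of the closed convex sets
$$
L_{\lambda,\rho}=\{y\in S_\lambda:\dist(y,S^<_\lambda)\le\rho\},\qquad \lambda\in\R\cup\{+\infty\},\quad \rho\in[0,+\infty].
$$
It contains $S_\lambda=L_{\lambda,\infty}$ and $S^a_f(x)=L_{f(x),\rho_x}$.
It is a chain, because $L_{\lambda,\rho}$ increases with $\rho$, and $L_{\lambda,\rho}\subseteq S_\lambda\subseteq S^<_\mu\subseteq L_{\mu,\sigma}$ whenever $\lambda<\mu$.
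For $x\in X$ define
\begin{equation}\label{eq:A}
A(x)=\{x^*\in B^*:\ \langle x^*,x-y\rangle\ge r\ \text{ whenever }\ y+rB\subseteq L\ \text{ and }\ x\notin L\},
\end{equation}
where $L\in\call$, $y\in X$ and $r\ge0$.
The set $A(x)$ is convex.

\medskip
\noindent\emph{Step 1: $A$ is upper semicontinuous on $X$ and has compact values.}
The graph of $A$ is the intersection, over all triples $(L,y,r)$ with $y+rB\subseteq L$, of the sets
$$
(L\times B^*)\ \cup\ \{(x,x^*)\in X\times B^*:\langle x^*,x-y\rangle\ge r\}.
$$
These sets are closed by (F2), so (F1) applies.

\medskip
Now fix $x\notin\argmin f$ and let $P$ be the union of the members of $\call$ which omit $x$.

\medskip
\noindent\emph{Step 2: $\cl P=S^a_f(x)$.}
The closed set $S^a_f(x)$ belongs to the chain and contains $x$, so it includes every member which omits $x$.
Hence $\cl P\subseteq S^a_f(x)$.
Conversely, $S^<_{f(x)}\subseteq P$, because $S_\lambda$ omits $x$ for $\lambda<f(x)$.
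If $\rho_x=0$, this gives $S^a_f(x)\subseteq\cl S^<_{f(x)}\subseteq\cl P$.
If $\rho_x>0$, take $y\in S^a_f(x)$ and any $z\in S^<_{f(x)}$.
By the convexity of $S_{f(x)}$ and of $\dist(\cdot,S^<_{f(x)})$,
$$
ty+(1-t)z\in L_{f(x),\,t\rho_x}\qquad\text{for all }t\in(0,1).
$$
This member omits $x$, since $t\rho_x<\rho_x$.
Letting $t\to1$ we get $y\in\cl P$.

\medskip
\noindent\emph{Step 3: $A(x)$ is a base of $N^a(x)$.}
The inequalities in (\ref{eq:A}) with $r=0$ say that $\langle x^*,y-x\rangle\le0$ for all $y\in P$.
By Step 2 this means $x^*\in N^a(x)$, so $A(x)\subseteq N^a(x)$.
On the other hand, every $x^*\in N^a(x)$ of norm one belongs to $A(x)$, because $y+rB\subseteq P$ implies
$$
0\ \ge\ \sup_{u\in B}\,\langle x^*,y+ru-x\rangle\ =\ r-\langle x^*,x-y\rangle .
$$
By assumption, some $S_\lambda$ omitting $x$ includes a ball of radius $r>0$.
The corresponding inequality shows that the closed set $A(x)$ does not contain $0$.
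The same ball shows that $\inte P\ne\emptyset$.
Moreover $x\notin P$, and $P$ is convex as the union of a chain of convex sets.
By (F3), $N^a(x)$ has an element of norm one.
Thus $A(x)$ is nonempty and $N^a(x)=\{tx^*:t\ge0,\ x^*\in A(x)\}$.

\medskip
The restriction of $A$ to $X\setminus\argmin f$ is the required map.\hfill$\Box$

\begin{Remark}
The proof in \cite{CaGi24} has four parts.
It cuts the cones near each point by a hyperplane, after an estimate which is uniform on a neighbourhood.
It refers to the proof of \cite[Proposition 3.5]{AuHa05} for the upper semicontinuity of these sections.
It averages the sections by means of paracompactness and a partition of unity.
Finally, it extracts subnets to show that the average has closed graph.
None of these parts is needed above.
The continuity is settled in Step 1, which uses only that the members of $\call$ are closed, and Steps 2 and 3 concern one fixed point $x$.
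In particular, no closedness or continuity property of $N^a$ or $S^a_f$ has to be established or quoted.
The completeness of $X$ is not used either.
\end{Remark}

By Step 3, $A(x)$ includes the weak$^*$ closed convex hull of the unit normals at $x$.
In view of \cite{AuCo13}, one might try to use this hull itself, but it need not be upper semicontinuous.

\begin{Example}
On $\ell^2$, with canonical basis $(e_n)$, consider the continuous convex function $f(x)=x_1+\sup_{n\ge2}(x_n-1/n)$.
Since $f(x-te_1)=f(x)-t$, there are no minimizers and $S^a_f(x)=S_{f(x)}$ for all $x$.
The function vanishes at $0$ and at $\pm e_n/n$ for $n\ge2$, and $f(-e_1)<0$.
Hence $e_1$ is the only unit normal at $0$.
Every $y\in S_0$ satisfies $y_1+y_n\le1/n$, so $(e_1+e_n)/\sqrt2$ is a unit normal at $e_n/n$.
As $n\to\infty$ the points $e_n/n$ tend to $0$, while these normals converge weakly to $e_1/\sqrt2\ne e_1$.
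\end{Example}

\section{An application}

In \cite{CaGi24}, Theorem \ref{th:main} serves to solve quasioptimization problems: given $C\subseteq X$ and $K:C\rightrightarrows C$, find $x\in K(x)$ which minimizes $f$ on $K(x)$.
There the base is first extended to $\argmin f$, then a quasivariational inequality is solved, and then a sufficient optimality condition is invoked.
Formula (\ref{eq:A}) already contains the first and the last of these operations.

For the middle one we quote an existence theorem, which played no role in Section 2.
A face of a convex set $E$ is a convex subset which contains the endpoints of every segment of $E$ whose relative interior it meets.
Michael's class $\cald(X)$ \cite{Mi56} consists of the convex sets $D\subseteq X$ containing all the points of $\cl D$ that lie in no proper closed face of $\cl D$.
Every closed convex set belongs to it.

\begin{Theorem}[Theorem 5 in \cite{CaGi24}]\label{th:GQVI}
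Let $C\subseteq X$ be nonempty and convex.
Let $K:C\rightrightarrows C$ be lower semicontinuous with nonempty values in $\cald(X)$, and suppose that $K(C)$ lies in a compact subset of $C$ and that $\fix K=\{x\in C:x\in K(x)\}$ is closed.
If $T:C\rightrightarrows X^*$ is norm-to-weak$^*$ upper semicontinuous and its values are nonempty, convex and weak$^*$ compact, then there are $x\in K(x)$ and $x^*\in T(x)$ such that $\langle x^*,y-x\rangle\ge0$ for all $y\in K(x)$.
\end{Theorem}

We recover \cite[Theorem 6]{CaGi24} for functions defined on $X$.

\begin{Theorem}
Let $C$ and $K$ be as in Theorem \ref{th:GQVI}, and let $f:X\to\R$ be continuous and quasiconvex.
Then there is $x\in K(x)$ such that $f(x)\le f(y)$ for all $y\in K(x)$.
\end{Theorem}

\noindent{\bf Proof.}
By continuity, $f$ satisfies the assumptions of Theorem \ref{th:main}.
The map (\ref{eq:A}) is upper semicontinuous on all of $X$, with compact convex values.
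These are nonempty outside $\argmin f$ by Step 3.
On $\argmin f$ they equal $B^*$, since a minimizer belongs to every nonempty member of $\call$.
Let $x$ and $x^*$ be given by Theorem \ref{th:GQVI} for the restriction of $A$ to $C$.
If $f(y)<f(x)$, choose $\lambda\in(f(y),f(x))$ and $r>0$ with $y+rB\subseteq S_\lambda$.
Then (\ref{eq:A}) gives $\langle x^*,y-x\rangle\le-r<0$, and therefore $y\notin K(x)$.\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{AlHaSh18}
S. Al-Homidan, N. Hadjisavvas, L. Shaalan, Transformation of quasiconvex functions to eliminate local minima, J. Optim. Theory Appl. 177 (2018) 93--105.

\bibitem{AlBo06}
C.D. Aliprantis, K.C. Border, Infinite Dimensional Analysis: A Hitchhiker's Guide, 3rd ed., Springer, Berlin, 2006.

\bibitem{AuCo13}
D. Aussel, J. Cotrina, Quasimonotone quasivariational inequalities: existence results and applications, J. Optim. Theory Appl. 158 (2013) 637--652.

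\bibitem{AuHa05}
D. Aussel, N. Hadjisavvas, Adjusted sublevel sets, normal operator, and quasi-convex programming, SIAM J. Optim. 16 (2005) 358--367.

\bibitem{BiHaPi22}
M. Bianchi, N. Hadjisavvas, R. Pini, Continuity and maximal quasimonotonicity of normal cone operators, Stud. Univ. Babe\c{s}-Bolyai Math. 67 (2022) 31--45.

\bibitem{BoCr90}
J. Borde, J.-P. Crouzeix, Continuity properties of the normal cone to the level sets of a quasiconvex function, J. Optim. Theory Appl. 66 (1990) 415--429.

\bibitem{CaGi24}
M. Castellani, M. Giuli, A continuity result for the adjusted normal cone operator, J. Optim. Theory Appl. 200 (2024) 858--873. Theorem numbers refer to the January 2023 preprint, arXiv:2301.11957.

\bibitem{DePe26}
L. De Pascale, P. Pegon, The quasi-convex Rockafellar theorem, arXiv:2610.20542 (2026).

\bibitem{Ki01}
K.C. Kiwiel, Convergence and efficiency of subgradient methods for quasiconvex minimization, Math. Program. 90 (2001) 1--25.

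\bibitem{Mi56}
E. Michael, Continuous selections. I, Ann. of Math. 63 (1956) 361--382.

\bibitem{SuVa24}
A. Sultana, S. Valecha, Variational analysis of generalized games over Banach spaces, arXiv:2407.18539 (2024).

\end{thebibliography}

\end{document}
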